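# The Speed-Up from Historical Trajectories in Zeroth-Order Federated Learning: Nearly Matching Bounds on a High-Dimensional Ravine

Claude

*Autonomous unpublished manuscript*

**Abstract.** ZOFedHT estimates gradients by Gaussian smoothing with covariance $C_r=(1-\alpha)I+\alpha QQ^\top$, where $Q$ spans the last $\tau$ global updates. Its known guarantee is best at $\alpha=0$, and the acceleration due to the trajectory was left open. We determine this acceleration, up to logarithms, on a noiseless quadratic in $\mathbb R^n$ with one insensitive direction and condition number $\kappa$. Suppose a window of $\tau$ rounds uses at most $\beta n$ finite differences, and put
$$S=1+\frac{\min\{1,\beta\}^2}{1-\alpha}.$$
Let $\kappa$ exceed a constant multiple of $S$, and let $n\to\infty$ with the number of local updates proportional to $n$ and the other parameters fixed. For every $\tau$ and all adaptive step-sizes with $\eta_r\operatorname{Tr}C_r\le1$, halving the objective takes $\Omega(n\kappa/S)$ evaluations. With $\tau=1$ and a tuned step-size schedule, $O(n\kappa\log^4(2S)/S)$ evaluations suffice. For windows shorter than $n$, the trajectory can therefore gain more than a constant factor exactly when the window is much longer than $n\sqrt{1-\alpha}$. We also bound how closely short windows can align $Q$ with a fixed direction on an arbitrary objective.

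## 1 Introduction

We study the federated problem
$$\min_{w\in\mathbb R^n}f(w)=\frac1N\sum_{i=1}^N\mathbb E_{\xi\sim\mathcal D_i}[F(w;\xi)]$$
when clients can evaluate $F$ but cannot differentiate it. The usual remedy is to take finite differences along isotropic Gaussian directions [2]. On a problem with condition number $\kappa$, the resulting descent method uses about $n\kappa$ evaluations to gain a constant factor.

Cai et al. [1] proposed ZOFedHT, which puts extra sampling variance on the span of recent server updates. They show that the bottom eigenvectors of the Hessian minimize their bound on the smoothing error. A two-dimensional simulation suggests that the trajectory finds these insensitive directions. Their convergence theorem, however, only gets worse as the weight $\alpha$ of the subspace grows. They leave open an analysis that uses curvature to capture the acceleration.

We ask how much such an analysis could give, and we answer on an $n$-dimensional version of their motivating quadratic. There the true insensitive direction yields a speed-up of $1/(1-\alpha)$. The trajectory must learn that direction from $\beta n$ samples per window, and it may pass information from one window to the next. For $\beta\le1$, in the high-dimensional limit and under the step-size condition above, its best speed-up is $1+\beta^2/(1-\alpha)$ up to logarithms.

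Theorem 1 limits the alignment of the subspace on any objective. Theorem 2 is the lower bound on the quadratic. Theorem 3 shows that the unmodified algorithm nearly attains it.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|x\|_H^2=\langle x,Hx\rangle$. For a unit vector $e$, let $\pi=I-ee^\top$. The letter $c$ denotes a large constant that may change between occurrences. Constants in $c$, $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute, except in Appendices D–H, where they may depend on the number $M$ of clients per round.

## 2 Trajectory Subspaces

### 2.1 Preliminaries on ZOFedHT

In round $r$, each of $M$ sampled clients starts from $x_r$ and makes $K$ updates
$$w\leftarrow w-\eta_r\frac{F(w+\mu v;\xi)-F(w-\mu v;\xi)}{2\mu}\,v,$$
each with a fresh sample $\xi$ and a fresh $v\sim\mathcal N(0,C_r)$. The server averages the results to obtain $x_{r+1}$ and sets $\Delta_r=x_{r+1}-x_r$. We let $\eta_r>0$ depend on everything that happened before round $r$.

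*Window* $j$ consists of rounds $j\tau,\dots,(j+1)\tau-1$. Let $U_0=\{0\}$, let $U_{j+1}$ be the span of the $\Delta_r$ in window $j$, and let $P_j$ be the orthogonal projection onto $U_j$. The algorithm uses $C_r=I$ in window $0$ and $C_r=(1-\alpha)I+\alpha P_j$ in window $j\ge1$, where $\alpha\in[0,1)$.

It is convenient to rescale. Put
$$\Lambda=\frac1{1-\alpha},\qquad\lambda=\Lambda-1,\qquad\Sigma_j=I+\lambda P_j.$$
Let $s_r=\eta_r$ in window $0$ and $s_r=(1-\alpha)\eta_r$ afterwards. A local update then reads
$$w\leftarrow w-s_r\,y\,v,\qquad v\sim\mathcal N(0,\Sigma_j),$$
for a scalar $y$. If $F$ is quadratic, then $y=\langle\nabla F(w;\xi),v\rangle$ for every $\mu$.

A window draws $B=\tau KM$ directions $v_1,\dots,v_B$, and we put $\beta=B/n$. We also use the subspaces
$$V_j=U_j+U_{j+1}\ \subseteq\ Y_j=U_j+\operatorname{span}\{v_1,\dots,v_B\}.$$
Every local iterate of window $j$ lies in $x_{j\tau}+Y_j$.

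### 2.2 Alignment with a Fixed Direction

Fix a unit vector $e$.

**Definition 1 (Slope).** For a subspace $Y$, let $a(Y)$ be the length of the projection of $e$ onto $Y$. The slope of $Y$ is
$$T(Y)=\frac{a(Y)^2}{1-a(Y)^2}=\sup_{0\ne u\in Y}\frac{\langle e,u\rangle^2}{|\pi u|^2}.$$
We write $T_j=T(U_j)$, so that $T_0=0$.

**Lemma 1 (One window).** *Let $\beta\le10^{-3}$, $\theta=\min\{1,1/(16\beta\Lambda)\}$ and $T_j<\infty$. Given the past, with probability at least $1-c\tau e^{-KM/c}$, both of the following hold:*

1. $T(Y_j)\le T_j+5\beta(1+T_j)$.
2. *If $T_j\ge16\beta/\theta$, then $T_{j+1}\le T_j$.*

Since $U_{j+1}\subseteq Y_j$, induction on $j$ gives our first theorem.

**Theorem 1 (Alignment).** *Let $\beta\le10^{-3}$. For any objective, data distributions, smoothing radius and step-sizes, with probability at least $1-cJ\tau e^{-KM/c}$,*
$$T_j\le c\Big(\beta+\frac{\beta^2}{1-\alpha}\Big)\qquad\text{for all }j\le J.$$

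Thus, when $KM$ is large compared with $\log(J\tau)$ and $B\ll n\sqrt{1-\alpha}$, the subspace stays nearly orthogonal to any given eigenvector of the Hessian.

## 3 The Speed-Up on a Ravine

### 3.1 The Instance

For $\kappa\ge1$, give every client the objective
$$F(x;\xi)=f(x)=\frac{\langle e,x\rangle^2}{2\kappa}+\frac{|\pi x|^2}2=\frac12\|x\|_H^2,\qquad x_0=-\kappa e.\tag{1}$$
Then $f(x_0)=\kappa/2$. Assumptions 1–4 of [1] hold with $L=1$ and $\sigma_l=\sigma_g=0$.

We call the step-sizes *stable* if
$$\eta_r\operatorname{Tr}C_r=s_r\operatorname{Tr}\Sigma_j\le1\quad\text{for all }r.$$
For $\alpha=0$ this is the usual condition $\eta_r\le1/n$. The step-sizes admitted by the proof of [1, Theorem 1] are stable whenever $K\ge\sqrt n$. Throughout, $S=1+\Lambda\min\{1,\beta\}^2$.

### 3.2 Convergence Properties

**Theorem 2 (Lower bound).** *Run ZOFedHT on (1) for $R$ rounds, with any $\alpha,\tau,K,M$ and any stable, possibly adaptive, step-sizes. With probability at least*
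$$1-c\,(n+RKM)\exp\Big(-\frac{\min\{n,KM\}}{c\Lambda^2\kappa^2}\Big),$$
*we have*
$$f(x_R)\ge f(x_0)\Big(1-\frac{cS}{\kappa}\Big(1+\frac{RKM}n\Big)\Big).$$

The slope bound alone does not give Theorem 2. One exact search in a subspace of slope $T$, started on the floor of the ravine, advances by $T$ along $e$. But the subspace changes $1/\beta$ times per $n$ finite differences, and each change could open a new search. Our proof charges the gain from each change against the slope it destroys. It shows that all these changes together are worth only $O(1)$ searches of slope $S$.

**Theorem 3 (Matching example).** *For every $M$ there are $\beta_M,c_M>0$ with the following property. Fix $\alpha\in[0,1)$, $\beta\in(0,\beta_M]$ and $\kappa\ge S$. There exist*
$$R\le c_M\,\frac{\kappa\log^4(2S)}{\beta S}$$
*and $t_0,\dots,t_{R-1}>0$, all independent of $n$, such that the following holds. Run ZOFedHT on (1) with $\tau=1$, $K=\lfloor\beta n/M\rfloor$ and $s_r=t_r/K$. The step-sizes are stable for large $n$, and $\Pr[f(x_R)<f(x_0)/2]\to1$ as $n\to\infty$.*

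The schedule alternates between two phases. With small step-sizes, each round nearly minimizes $f$ along the previous update and then tilts that direction slightly towards $e$. The tilt is small enough for the sampling noise to average out over many rounds. The slope grows geometrically, while the iterate advances and climbs the wall of the ravine. Large step-sizes then bring the iterate back to the floor.

### 3.3 Complexity

A run uses $RKM$ finite differences, each costing two evaluations.

**Corollary 1.** *Fix $M$, $\alpha$, $\beta>0$ and $\kappa\ge cS$. Allow any fixed $\tau$, any $K=\lfloor\beta'n/(\tau M)\rfloor$ with fixed $\beta'\in(0,\beta]$, and any stable step-sizes. With probability tending to one as $n\to\infty$:*

1. *each such choice needs more than $n\kappa/(cS)$ finite differences to halve $f$;*
2. *one such choice halves $f$ with $O_M(n\kappa\log^4(2S)/S)$ finite differences.*

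*Proof.* The first claim is Theorem 2, since $S$ is nondecreasing in $\beta$. For the second, apply Theorem 3 with $\beta'=\min\{\beta,\beta_M\}$. This changes $S$ by a factor depending only on $M$. ∎

For $\alpha=0$ we have $S\le2$ and the cost is $\Theta_M(n\kappa)$. So $S$ is the best possible speed-up over isotropic sampling, up to logarithms. At a given window length, a history with $\tau>1$ beats $\tau=1$ by at most these logarithms.

For comparison, replace $U_j$ by the ideal subspace $\mathbb Re$. Assume $\Lambda\le\min\{\kappa,n\}$ and take $s_r=1/(4\operatorname{Tr}\Sigma_j)$. Each local update then lowers $f$ in expectation by at least
$$\tfrac12s_r\langle\nabla f,\Sigma_j\nabla f\rangle\ge s_r\Lambda f/\kappa,$$
so $O(n\kappa/\Lambda)$ updates suffice. For $\sqrt{1-\alpha}\le\beta\le1$, learning the subspace from the trajectory therefore costs a factor $\beta^{-2}$, up to logarithms.

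## 4 Related Work

The covariance of ZOFedHT comes from guided evolution strategies [3]. Liu et al. [4] and Choromanski et al. [5] build the subspace from past gradient estimates and bound the variance of the resulting estimator.

The closest analyses of this feedback loop are those of Meier et al. [6] and Cheng et al. [7]. Their estimator queries the previous direction separately from the fresh ones. Meier et al. prove that on linear functions it converges to the true gradient direction. Theorem 1 shows that adding the two components inside one Gaussian direction caps the alignment. Cheng et al. prove that their method recovers the tuned isotropic rate over a wide range of step-sizes. Theorem 3 goes beyond the tuned isotropic rate by an unbounded factor on (1).

Ryabchenko et al. [8] obtain rates in terms of the angle between the gradient and a supplied subspace, and they identify a step-size dilemma for the estimator of [3]. Sholokhov and Rogozin [9] analyze a supplied, fixed covariance. In both works the quality of the subspace is an input, whereas we determine it. Oracle lower bounds such as [10] cannot detect the effect studied here, because an unrestricted method solves (1) with $O(n)$ evaluations. We know of no earlier lower bound of this kind for trajectory-generated covariances.

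Ridge-shaped objectives are classical tests for evolution strategies [11]. Alternating progress along a ravine with returns to its floor goes back to Gelfand and Tsetlin [12]. The passage to a deterministic high-dimensional limit in Lemma 3 is a standard technique [13].

## 5 Conclusion

On the quadratic (1), in the high-dimensional limit and with stable step-sizes, historical trajectories can speed up ZOFedHT by $1+\min\{1,\beta\}^2/(1-\alpha)$, up to logarithms, and by no more. Any curvature-based refinement of [1] that covers this setting must respect that limit.

A factor $\log^4(2S)$ remains between the two bounds. Theorem 2 is informative only when $KM$ is large, and it does not cover unstable step-sizes. Theorem 3 needs a tuned schedule and noiseless data. We do not know whether a constant step-size achieves the same rate.

## Appendix A. Proof of Lemma 1

Condition on the start of the window and drop the index $j$. Let $p=Pe$ and $a=|p|$, and write $a_+,T_+$ for the values of $U_{j+1}$.

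Let $\Omega$ be the matrix whose columns are the components of $v_1,\dots,v_B$ in $(U+\mathbb Re)^\perp$. In an orthonormal basis of that space, $\Omega$ is standard Gaussian with $n'\ge n-\tau-1$ rows. We use two events.

- **(E1)** $\sigma_{\min}(\Omega)^2\ge n/2$.
- **(E2)** For a vector $\psi$ fixed at the start of the window, the directions of each round satisfy $\sum_i\langle\psi,v_i\rangle^2\le2KM\langle\psi,\Sigma\psi\rangle$.

By [14], $\Pr[\sigma_{\min}(\Omega)\le\sqrt{n'}-\sqrt B-t]\le e^{-t^2/2}$. Hence (E1) fails with probability at most $e^{-n/50}$. By the chi-square tail bound, (E2) fails with probability at most $\tau e^{-KM/c}$ for each $\psi$. We apply it to at most four vectors per window.

On (E1), for every $b\in\mathbb R^B$,
$$\text{there is }\psi\perp U+\mathbb Re\text{ with }\langle\psi,v_i\rangle=b_i\text{ for all }i\text{ and }|\psi|^2\le2|b|^2/n.\tag{2}$$
We also use that $a(Y')\le|e-\omega|$ whenever $\omega\perp Y'$.

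For $\phi\in[0,1]$, define
$$b(\phi)_i=\langle e-(1-\phi)p,\,v_i\rangle,\qquad q_i=\langle p,v_i\rangle.$$
Then $b(\phi)=b(0)+\phi q$, and (E2) gives
$$|b(0)|^2\le2B(1-a^2),\qquad|q|^2\le2B\Lambda a^2.\tag{3}$$

Apply (2) to $b(0)$. The vector $e-p-\psi$ is orthogonal to $Y$, so $a(Y)^2\le a^2+4\beta(1-a^2)$. This proves the first claim.

Now apply (2) to $b(\theta)$. The vector $e-(1-\theta)p-\psi$ is orthogonal to every $v_i$, and hence to $U_{j+1}$. Since $8\beta\theta\Lambda\le1/2$,
$$a_+^2\le(1-\theta)^2a^2+8\beta(1-a^2)+8\beta\theta^2\Lambda a^2\le\Big(1-\frac\theta2\Big)a^2+8\beta(1-a^2).$$
The right-hand side is at most $a^2$ when $T\ge16\beta/\theta$. ∎

## Appendix B. Proof of Theorem 2

Index the updates of a round client by client, and let $g_i$ be the gradient at which $v_i$ is used. We need two more events.

- **(E3)** Every direction satisfies $|v_i|^2\le\frac32\operatorname{Tr}\Sigma$.
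- **(E4)** In every round, the averages of $y_i^2-\langle g_i,\Sigma g_i\rangle$ and of $y_i\langle\Sigma^{-1}e,v_i\rangle-\langle e,g_i\rangle$ lie in $[-1,1]$.

By the weighted chi-square bound [15], (E3) fails with probability at most $e^{-n/(c\Lambda)}$ per direction. On (E3), stability implies that each local update lowers $f$ by at least $s_ry^2/4$. Convexity then gives
$$f(x_{r+1})\le f(x_r)-\frac{s_r}{4M}\sum_{i\text{ in round }r}y_i^2.\tag{4}$$
All iterates thus stay in $\{f\le\kappa/2\}$. On this set $|\nabla f|^2\le\kappa$ and $|\langle e,\nabla f\rangle|\le1$, and the first term of (1) is $1$-Lipschitz in $\langle e,x\rangle$.

The terms in (E4), stopped when an iterate leaves this set, are martingale differences with conditional sub-exponential norm $O(\Lambda\kappa)$. By the martingale Bernstein inequality [16, Theorem 2.19], (E4) fails with probability at most $4\exp(-KM/(c\Lambda^2\kappa^2))$ per round. A union bound gives the probability in the theorem, and the rest of the proof is deterministic.

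Let $\Phi=f(x_0)-f(x_R)$, and note that $\Phi\le|\langle e,x_R-x_0\rangle|$. We must show that $\Phi\lesssim S(1+RKM/n)$.

**Long windows.** Suppose $\beta>10^{-3}$, so that $S\asymp\Lambda$. We use Cauchy–Schwarz, (4), (E2) for $e$, and $s_r\le1/n$:
$$\Phi^2\le\Big(\sum\frac{s_r}My_i^2\Big)\Big(\sum\frac{s_r}M\langle e,v_i\rangle^2\Big)\le4\Phi\cdot\frac{2\Lambda RKM}n.$$
This proves the claim in this case.

**Short windows.** Suppose $\beta\le10^{-3}$. By monotonicity we may complete the last window, so that $R=J\tau$. By Lemma 1 and Theorem 1, there is $\bar T\asymp S$ with $1+T(Y_j)\le\bar T$ for all $j<J$.

For a subspace $Y$ of finite slope, let $\zeta_Y\in\pi Y$ be the vector with $\langle\zeta_Y,u\rangle=\langle e,u\rangle$ for all $u\in Y$. Then $|\zeta_Y|^2=T(Y)$. Define
$$X(Y,x)=\langle e-\zeta_Y,x\rangle,\qquad E(Y,x)=\operatorname{dist}(\pi x,\pi Y)^2.$$
Both depend only on the affine space $x+Y$. If $Y\subseteq Y'$, then $\zeta_Y$ is the projection of $\zeta_{Y'}$ onto $\pi Y$. Therefore
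$$|X(Y',x)-X(Y,x)|^2\le\big(T(Y')-T(Y)\big)\big(E(Y,x)-E(Y',x)\big).\tag{5}$$

Put
$$X_j=X(U_j,x_{j\tau}),\qquad E_j=E(U_j,x_{j\tau}),\qquad E_j'=E(V_j,x_{j\tau}),\qquad Z_j=|\pi x_{j\tau}|^2.$$
The gain and loss of slope in window $j$ are
$$G_j=T(V_j)-T_j,\qquad L_j=T(V_j)-T_{j+1}.$$
Let $\Gamma_j$ be the smallest per-round average of $y_i^2$ in window $j$.

**Lemma 2.** *On (E1)–(E4), for every $j<J$:*

1. $E_j\le(1+5\beta)E_j'$.
2. $Z_{j+1}\le3(\Gamma_j+1)+8\bar T$.
3. $G_j+L_j\le2(T_j-T_{j+1})+c\beta\bar T^2/(\bar T+\Gamma_j)$.

The points $x_{j\tau}$ and $x_{(j+1)\tau}$ lie in the same translate of $V_j$. Applying (5) twice gives
$$|X_{j+1}-X_j|^2\le(G_j+L_j)(E_j+E_{j+1}-2E_j').\tag{6}$$

Let $A_j=\sum_{i<j}|X_{i+1}-X_i|$ and $A=A_J$. We have
$$|\langle e,x_{j\tau}\rangle-X_j|\le\sqrt{\bar TZ_j}\le Z_j/4+\bar T.\tag{7}$$
For $i\le j$, monotonicity of $f$ gives $Z_j/2\le Z_i/2+|\langle e,x_{j\tau}-x_{i\tau}\rangle|$. With (7), this yields
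$$Z_j\le3Z_i+4(A_j-A_i)+8\bar T.$$
Define the weights
$$m_j=9\bar T+\min_{i\le j}\{3Z_i+4(A_j-A_i)\}.$$
By the last inequality and Lemma 2(2), they satisfy
$$\bar T+Z_j\le m_j\le9\bar T+4A_j,\qquad m_{j+1}-m_j\le4|X_{j+1}-X_j|,\qquad m_{j+1}\lesssim\bar T+\Gamma_j.$$

Multiply Lemma 2(3) by $m_{j+1}$ and sum by parts, using $T_0=0$:
$$\sum_{j<J}(G_j+L_j)m_{j+1}\le2\sum_{j<J}T_j(m_{j+1}-m_j)+c\beta J\bar T^2\lesssim\bar TA+\beta J\bar T^2.\tag{8}$$

Next, $E_j'\le E_{j+1}$ and $m_{j+1}\ge\bar T+E_{j+1}$. Lemma 2(1) and the inequality $1-1/x\le\log x$ give
$$\frac{E_j+E_{j+1}-2E_j'}{m_{j+1}}\le5\beta+\log\frac{\bar T+E_{j+1}}{\bar T+E_j'}\le10\beta+\log\frac{\bar T+E_{j+1}}{\bar T+E_j}.$$
The sum over $j<J$ is at most $10\beta J+\log(9+4A/\bar T)$.

Combine this with (6) and (8) by Cauchy–Schwarz. For $\chi=A/\bar T$ we obtain
$$\chi^2\lesssim(\chi+\beta J)\big(\beta J+\log(9+4\chi)\big).$$
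Either $\chi\le\beta J$, or $\chi\lesssim\beta J+\log(9+4\chi)$. In both cases $\chi\lesssim1+\beta J$. Finally, (7) gives
$$\Phi\le A+Z_J/4+\bar T\lesssim\bar T(1+\beta J),$$
and $\beta J=RKM/n$. ∎

## Appendix C. Proof of Lemma 2

We keep the notation of Appendix A.

**Part 1.** Let $\psi$ be the component of $\pi x_{j\tau}$ orthogonal to $\pi U$. Then $|\psi|^2=E_j$ and $\psi\perp U+\mathbb Re$. By (E1) and (E2), the projection of $\psi$ onto the range of $\Omega$ has squared length at most $4\beta|\psi|^2$. Since $\pi V\subseteq\pi U\oplus\operatorname{range}\Omega$, we get $E_j'\ge(1-4\beta)E_j$.

**Part 2.** Let $x'=x_{(j+1)\tau}$, and let $w$ range over the $KM$ query centers of a round that attains $\Gamma_j$. Monotonicity and convexity give $f(x')\le\operatorname{avg}f(w)$. Since $w-x'\in Y$,
$$|\langle e,w-x'\rangle|\le\sqrt{\bar T}\,(|\pi w|+|\pi x'|)\le\frac{|\pi w|^2+Z_{j+1}}4+2\bar T.$$
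Hence $Z_{j+1}\le3\operatorname{avg}|\pi w|^2+8\bar T$. Also $|\pi w_i|^2\le\langle g_i,\Sigma g_i\rangle$, and the average of the latter is at most $\Gamma_j+1$ by (E4).

**Part 3.** For each round $r$ of the window, let $y^{(r)}\in\mathbb R^B$ hold the values $y_i$ of that round and zeros elsewhere. Let $\Pi$ be the orthogonal projection onto the span of these $\tau$ vectors, which have disjoint supports.

Since $\Delta_r$ is a multiple of $\sum_iy^{(r)}_iv_i$, applying (2) to $\Pi b(\phi)$ makes $e-(1-\phi)p-\psi$ orthogonal to $U_{j+1}$. For $\phi=0$ this vector is also orthogonal to $U$. Thus
$$a_+^2\le(1-\theta)^2a^2+\frac2n|\Pi b(\theta)|^2,\qquad a(V)^2\le a^2+\frac2n|\Pi b(0)|^2.$$

We have $b(1/\Lambda)_i=\langle\Sigma^{-1}e,v_i\rangle$. So (E4) and $|\langle e,g_i\rangle|\le1$ give $|\Pi b(1/\Lambda)|^2\le4B/\Gamma$. Now write $b(\phi)=b(1/\Lambda)+(\phi-1/\Lambda)q$, and use (3) together with $1/\Lambda\le\theta\le1/(16\beta\Lambda)$. We obtain
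$$a^2-a_+^2\ge\frac{\theta a^2}2-\frac{16\beta}\Gamma,\qquad a(V)^2-a^2\le\frac{16\beta}\Gamma+8\beta\theta a^2.\tag{9}$$
By Definition 1 and Lemma 1(1),
$$G=(1+T)(1+T(V))(a(V)^2-a^2),\qquad G\le5\beta(1+T).\tag{10}$$
Note also that $G+L=2G+T-T_+$ and $T-T_+\ge-G$.

*Case $\theta a^2\le1/\Gamma$.* By (9) and (10),
$$G\le\min\{24\beta\bar T^2/\Gamma,\ 5\beta\bar T\}\le48\beta\bar T^2/(\bar T+\Gamma).$$
The claim follows from $G+L\le2(T-T_+)+3G$.

*Case $\theta a^2>1/\Gamma$.* Put $\delta_a=a^2-a_+^2$. By (9), $\delta_a\ge\theta a^2/4$ and $a(V)^2-a^2\le96\beta\delta_a$. So (10) gives
$$G\le192\beta\min\{(1+T)^2\delta_a,\ 1+T\}.$$
On the other hand,
$$T-T_+=\frac{(1+T)^2\delta_a}{1+(1+T)\delta_a}\ge\frac12\min\{(1+T)^2\delta_a,\ 1+T\}.$$
Hence $G\le384\beta(T-T_+)\le(T-T_+)/2$, and $G+L\le2(T-T_+)$. ∎

## Appendix D. Proof of Theorem 3

**The limit system.** A state is a pair $(x,u)$ in an infinite-dimensional Hilbert space, with $0<f(x)\le\kappa/2$ and $|u|=1$. The vector $u$ spans the current subspace, and its sign is immaterial.

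A round has a length $t\in(0,\beta/(2M)]$, and we put $\rho=t/\beta$. Let $x(s)$ solve
$$\dot x=-(I+\lambda uu^\top)Hx,\qquad x(0)=x.$$
Write $g(s)=Hx(s)$ and $h(s)=-\langle g(s),u\rangle$, with $g=g(0)$ and $h=h(0)$. Define
$$W=\int_0^t\big(|g(s)|^2+\lambda h(s)^2\big)ds=f(x)-f(x(t)),$$
$$\nu^2=\rho\int_0^te^{-(2-M\rho)(t-s)}\big(|g(s)|^2+\lambda h(s)^2\big)ds.$$
Let $e'$ be a unit vector orthogonal to $e,x,u$. The next state is
$$x^+=x(t)+\nu e',\qquad u^+=\Delta/|\Delta|,\qquad\text{where }\Delta=x^+-x.$$
In round $0$, $\lambda$ is replaced by $0$.

**Lemma 3 (Limit).** *Fix finitely many lengths $t_0,\dots,t_{R-1}$. For ZOFedHT as in Theorem 3, the step-sizes are stable for large $n$, and $f(x_R)$ converges in probability to its value in the limit system.*

It therefore suffices to reach $f<\kappa/4$ in the limit system. We stop as soon as this happens, so below we assume $f\ge\kappa/4$. The limit system is deterministic, so choosing each $t_r$ from its state yields a fixed schedule.

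**Basic estimates.** Put $d=\lambda\int_0^th(s)\,ds$ and $\bar g=t^{-1}\int_0^tg(s)\,ds$. For small $\beta$,
$$\Delta=du-t\bar g+\nu e',\qquad\lambda t\langle u,\bar g\rangle=-d,\qquad|\Delta|\ge\max\{|d|,\nu\},\tag{11}$$
$$|g(s)-g|^2\le\|x(s)-x\|_H^2\le2W,\tag{12}$$
$$e^{-2t}\rho W\le\nu^2\le\rho W,\qquad f(x^+)\le f(x)-\tfrac34W,\qquad t|\bar g|\le\sqrt{tW}\le2\sqrt\beta\,\nu,\tag{13}$$
$$W\ge t|g|^2/4,\qquad\text{and }W\ge h^2/8\text{ if }\lambda t\ge1.\tag{14}$$

Here (11) and (13) follow directly from the definitions. For (12), note that $H^{1/2}x(s)=e^{-s\mathcal A}H^{1/2}x$ with $\mathcal A\succeq0$, and that $(1-e^{-y})^2\le1-e^{-2y}$. For (14), if $W\le|g|^2/8$, then (12) gives $|g(s)|\ge|g|/2$ throughout the round. The same argument applies to $h$.

Call a round *long* if $t=\beta/(2M)$. Since $|g|^2\ge2f/\kappa\ge1/2$, each long round lowers $f$ by $\gtrsim\beta$. This proves the theorem when $S$ is bounded by any constant depending on $M$.

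**Parameters.** Let $\varepsilon$ be a small constant depending on $M$, and let $\beta\le\beta_M=\varepsilon$. Put
$$\ell=\log S,\qquad\delta=\varepsilon\beta/\ell,\qquad T_*=\varepsilon\lambda\delta^2.$$
We may assume that $S$ is large enough to have
$$\ell\ge1,\qquad\lambda\beta\ge2M,\qquad T_*\asymp\varepsilon^3S/\ell^2,\qquad T_*\ge\ell/\varepsilon.$$
Also $T_*\le\varepsilon^3\kappa$. Implied constants do not depend on $\varepsilon$, and $o(1)$ denotes a quantity that tends to zero uniformly as $\varepsilon\to0$.

For a state, write
$$z=\pi x,\quad\gamma=-\langle e,g\rangle,\quad a=\langle e,u\rangle,\quad b=|\pi u|,\quad\sigma=|a|/b,\quad D=\langle u,Hu\rangle.$$
Then $g=z-\gamma e$ and $|\gamma|\le1$. We will use that
$$|z|^2\le\kappa/4\ \Longrightarrow\ |\gamma|\ge1/2,\qquad\qquad b^2\ge\frac1{2T_*}\ \Longrightarrow\ b^2\le D\le2b^2.\tag{15}$$

**Lemma 4 (Return to the floor).** *There is $c_*$, depending only on $M$, such that the following holds. From any state with $|z|^2+\sigma^2=O(T_*)$, a sequence of $O(\ell/\beta)$ long rounds reaches a **calm** state, meaning that*
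$$|g|\le c_*,\qquad|a|\le c_*\sqrt\beta,\qquad|h|\le c_*\sqrt\beta.$$
*If initially $|z|^2\ge T_*/20$, these rounds lower $f$ by $\gtrsim T_*$.*

Put $c_1=4c_*+4$. Call a state *regular* if
$$b^2\ge\frac1{2T_*},\qquad\frac1{16}\le D|g|^2\le c_1^2,\qquad0\le h\le c_1\sqrt\beta.$$
Let $\hat h=\max\{h,\delta\}$.

**Lemma 5 (Short rounds).** *There is $c_2$, depending only on $M$, such that the following holds. From a regular state, a round of length $t=\vartheta\delta\hat h$ with $\vartheta\in[1/c_2,c_2]$ satisfies*
$$DW=O(\hat h^2),\quad|g(s)-g|+\nu=O(\hat h)|g|,\quad Dd=h+o(\hat h),\quad\lambda D\int_0^t|h(s)|\,ds=O(\hat h).$$
*Moreover:*

- *(a) If $h\ge\delta$ and $\vartheta=1/c_2$, then $|h^+|<\delta$.*
- *(b) If $h^2\le\frac32\beta D|g|^2$ and $\vartheta=c_2$, then $\delta<h^+\le(1+o(1))\sqrt\beta\,|g|$.*
- *(c) If $h\ge\delta$ and $h^2\le\frac32\beta D|g|^2$, then some $\vartheta\in[1/c_2,c_2]$ gives $h^+=\delta$.*

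**Lemma 6 (Advance).** *From a calm state, $O(\ell/\delta)$ short rounds reach either $f<\kappa/4$ or a state with $\sigma^2\le2T_*$ and $T_*/20\le|z|^2=O(T_*)$.*

*Proof of Theorem 3.* Let round $0$ be long. In it $d=0$ and $x(s)$ stays on the axis $\mathbb Re$. By (13) it ends with $\sigma\le2\sqrt\beta$ and $|z|^2=\nu^2\le1$. Lemma 4 then gives a calm state.

Now alternate Lemmas 6 and 4. Each cycle takes $O(\ell/\delta)$ rounds and lowers $f$ by $\gtrsim T_*$. Hence $f<\kappa/4$ after
$$O\Big(\frac\kappa{T_*}\cdot\frac\ell\delta\Big)=O\Big(\frac{\kappa\ell^4}{\varepsilon^4\beta S}\Big)$$
rounds. Lemma 3 transfers this to the algorithm. ∎

## Appendix E. Proof of Lemma 3

We have $s_r\operatorname{Tr}\Sigma\to Mt_r/\beta\le1/2$, so the step-sizes are stable for large $n$. By (E3), all iterates stay in $\{f\le\kappa/2\}$ with probability tending to one. Stop the process if they leave this set.

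Consider one round from $(x,u)$. The space $\mathcal E=\operatorname{span}\{e,x,u\}$ is invariant under $H$ and $\Sigma$, and both act as the identity on $\mathcal E^\perp$. Write a client's iterate as $w_k=p_k+n_k$ with $p_k\in\mathcal E$ and $n_k\perp\mathcal E$. Gaussian moment identities give the conditional increments
$$\mathbb E[p_{k+1}-p_k]=-s_r\Sigma Hp_k,$$
$$\mathbb E\big[|n_{k+1}|^2-|n_k|^2\big]=-2s_r|n_k|^2+s_r^2n\big(\langle Hp_k,\Sigma Hp_k\rangle+|n_k|^2\big)+O(n^{-2}).$$
Both increments have conditional variance $O(n^{-2})$. In this proof only, constants may depend on all the fixed parameters.

There are $K=O(n)$ steps, so the martingale parts vanish by Doob's inequality. Since $s_rn\to M\rho$, Grönwall's inequality gives $p_K-x(t)\to0$ and $|n_K|^2-M\nu^2\to0$ in probability, uniformly in $(x,u)$.

The vectors $n_K$ of different clients are independent and rotation invariant in $\mathcal E^\perp$. Their inner products therefore vanish in the limit, and their average has squared length $\nu^2+o_{\mathbb P}(1)$.

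In the limit system $|\Delta|\ge\nu>0$. So the Gram matrix of $(e,x^+,u^+)$ is a continuous function of the Gram matrix of $(e,x,u)$. Induction on $r$ completes the proof. ∎

## Appendix F. Proof of Lemma 4

Consider a long round, and let $m=|\pi(x(t)-x)|$. By (12) and (13), $m^2\le2W\le8M\nu^2$. Also $|\pi\Delta|^2=m^2+\nu^2$.

By (11), $|d|b\le m+t|\bar g|$. Therefore
$$|\langle e,\Delta\rangle|\le\sigma m+(1+\sigma)t|\bar g|\le\sigma m+2\sqrt\beta(1+\sigma)\nu.$$
Dividing by $|\pi\Delta|$ gives, for small $\beta$,
$$\sigma^+\le\Big(1+\frac1{8M}\Big)^{-1/2}\sigma+2\sqrt\beta(1+\sigma)\le\Big(1-\frac1{20M}\Big)\sigma+2\sqrt\beta.$$
After $O(\log(T_*/\beta))=O(\ell/\beta)$ rounds we have $\sigma\le41M\sqrt\beta$, and this bound persists. Over any initial $O(\ell/\beta)$ rounds, $\sum\sigma^2=O(T_*+\ell)=O(T_*)$.

Since $|\pi\Delta|\le2\sqrt W$, we have $|\langle e,\Delta\rangle|\le2\sigma^+\sqrt W$. The first term of (1) is $1$-Lipschitz, so (13) gives
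$$|z^+|^2\le|z|^2-\tfrac32W+4\sigma^+\sqrt W.\tag{16}$$
In particular $|z^+|^2\le|z|^2+4(\sigma^+)^2$, so $|z|^2$ remains $O(T_*)$.

Once $\sigma\le41M\sqrt\beta$, continue as long as the next long round has $W>(328M)^2\beta$. In each such round, (16) and (14) show that $|z|^2$ drops by at least
$$W\gtrsim\beta\max\{1,|z|^2\}.$$
This can happen only $O(\ell/\beta)$ times. At the state where we stop, (14) gives $|g|=O(1)$ and $|h|=O(\sqrt\beta)$. Also $|a|\le\sigma=O(\sqrt\beta)$. These constants do not depend on the initial state, and they define $c_*$.

Let $\Phi$ be the total decrease of $f$ in these rounds. Then $\sum W\le4\Phi/3$, and by Cauchy–Schwarz $\sum|\langle e,\Delta\rangle|=O(\sqrt{T_*\Phi})$. If initially $|z|^2\ge T_*/20$, then
$$\Phi\ge T_*/40-O(1)-O(\sqrt{T_*\Phi}).$$
Since $T_*\ge1/\varepsilon$, this forces $\Phi\gtrsim T_*$. ∎

## Appendix G. Proof of Lemma 5

We take $c_2=201+5c_1^2$. Note that $\hat h=o(1)$, $t=O(\hat h^2)$ and $\rho=O(\varepsilon\hat h)$. In particular $t\le\beta/(2M)$.

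**The decrease $W$.** Let $m=\|x(t)-x\|_H$. By (11),
$$W=dh+t\langle g,\bar g\rangle-m^2/2,\qquad|d|\sqrt D\le m+t|\bar g|.$$
Using $h\le\sqrt D|g|$ and (13), we get $W\le h^2/(2D)+2|g|\sqrt{tW}$. Hence
$$\sqrt{DW}\le h/\sqrt2+2c_1\sqrt t.\tag{17}$$
This gives the first estimate. The second follows from (12), (13) and $D^{-1/2}\le4|g|$.

**The directional derivative.** The function $h(s)$ satisfies
$$\dot h(s)=-\lambda Dh(s)+\langle Hu,g(s)\rangle.$$
The last term is $O(1)$, because $|Hu|^2\le D$. Therefore
$$h(s)=he^{-\lambda Ds}+O\big(1/(\lambda D)\big),\qquad Dd=h-h(t)+O(t).$$
The first identity gives the fourth estimate.

Regularity implies $\lambda D\ge1/(2\varepsilon\delta^2)$. Using $e^{-y}\le y^{-2}$, we find $h(t)=O(\varepsilon\delta^2/\hat h)$. Hence $Dd=h+o(\hat h)$, which is the third estimate, and $Dd\,h(t)=o(t)$.

**The next state.** Since $g^+=g(t)+\nu e'$, (11) gives
$$h^+|\Delta|=d\,h(t)+t\langle g(t),\bar g\rangle-\nu^2.$$
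With the estimates above, (13) and (17), this becomes
$$D|\Delta|\,h^+=t\big(D|g|^2+o(1)\big)-D\nu^2,$$
where
$$0\le D\nu^2\le t\Big(\frac{h^2}{2\beta}+o(1)\Big),\qquad D|\Delta|=h+o(\hat h).$$

For (a), $\hat h=h$, so $|h^+|\le4c_1^2\vartheta\delta<\delta$.

For (b), $D|\Delta|h^+\ge t(D|g|^2/4-o(1))\ge t/100$ and $D|\Delta|\le2\hat h$. So $h^+\ge\vartheta\delta/200>\delta$. For the upper bound, $W\ge(1-o(1))t|g|^2$ and (13) give $|\Delta|\ge\nu\ge(1-o(1))t|g|/\sqrt\beta$. Combine this with $h^+|\Delta|\le(1+o(1))t|g|^2$.

Part (c) follows from (a) and (b), because $h^+$ is continuous in $t$. ∎

## Appendix H. Proof of Lemma 6

**Reaching $h=\delta$.** Choose the sign of $u$ so that $h\ge0$. By (15), a calm state is regular.

By (11) and (13), every round satisfies $|a^+|\le|a|+2\sqrt\beta$. A short round changes $|g|$ by a factor $1+o(1)$. During the following three rounds we thus have $|a|=O(\sqrt\beta)$, $D=1-o(1)$ and $1/2\le|g|\le2c_*$, and the state stays regular.

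1. If $h>\delta$, use Lemma 5(a), flipping the sign of $u$ afterwards if needed. Now $0\le h\le\delta$.
2. Use Lemma 5(b). Now $h>\delta$ and $h^2\le\frac32\beta D|g|^2$.
3. Use Lemma 5(c). Now $h=\delta$.

Replacing $e$ by $-e$ if necessary, we may assume $\gamma>0$.

**Growing the slope.** We apply Lemma 5(c) repeatedly, keeping $h=\delta$, until $b^2\le1/T_*$ for the first time. Let
$$\omega^2=|z\wedge\pi u|^2=|z|^2b^2-\langle z,\pi u\rangle^2.$$
Initially $\omega^2\le4c_*^2$. Since $\langle z,\pi u\rangle=a\gamma-h$,
$$b^2|g|^2=\gamma^2-2a\gamma h+h^2+\omega^2.\tag{18}$$

We maintain the invariants
$$b^2\ge\frac1{2T_*},\qquad\omega^2\le4c_*^2+1,\qquad\gamma>0.$$
Under them, (18) gives $|z|^2=O(T_*)\le\kappa/4$, so $\gamma\ge1/2$ by (15). Then (18) also gives
$$1/16\le b^2|g|^2\le D|g|^2\le10+8c_*^2\le c_1^2.$$
So the state is regular and Lemma 5(c) applies. It gives
$$t\asymp\delta^2,\qquad d\asymp\delta/b^2,\qquad W=O(\delta^2/b^2),\qquad\rho=O(\varepsilon\delta/\ell).$$
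By (12), $\gamma$ changes by at most $\sqrt{2W/\kappa}=o(1)$ during the round. So it stays positive, and $-\langle e,\bar g\rangle\asymp1$.

By (11) and $1/\lambda\le2\varepsilon\delta^2b^2$,
$$\frac{|\Delta|^2}{d^2}=1+\frac2\lambda+\frac{t^2|\bar g|^2+\nu^2}{d^2}=1+O\big((\delta^2+\rho)b^2\big)=1+O(\varepsilon\delta b^2/\ell).$$
Since $a^+=(da-t\langle e,\bar g\rangle)/|\Delta|$ and $t/d\asymp\delta b^2$, we obtain
$$a^+-a\asymp\delta(1-a^2).$$
Thus $b^2$ changes by a factor $1+O(\delta)$ in each round, which preserves the first invariant up to and including the stopping time. Moreover, $\operatorname{artanh}a$ increases by $\asymp\delta$ per round, so we stop after $O(\ell/\delta)$ rounds.

It remains to control $\omega$. The equation $\dot z=\lambda h(s)\pi u-z$ gives
$$\pi\Delta=\tilde d\,\pi u-(1-e^{-t})z+\nu e',\qquad\tilde d=\lambda\int_0^te^{s-t}h(s)\,ds=d\,(1+O(t)).$$
The last equality uses the fourth estimate of Lemma 5. Since $z^+\wedge\pi\Delta=z\wedge\pi\Delta$ and $|\Delta|\ge d$,
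$$(\omega^+)^2=\frac{\tilde d^{\,2}\omega^2+\nu^2|z|^2}{|\Delta|^2}\le(1+O(t))\,\omega^2+O(\rho)\le\omega^2+O(\varepsilon\delta/\ell).$$
Over $O(\ell/\delta)$ rounds the total increase is $O(\varepsilon)\le1$. This preserves the second invariant.

At the stopping time $1/(2T_*)\le b^2\le1/T_*$. Hence $\sigma^2\le2T_*$, and (18) gives $T_*/20\le T_*/16-1\le|z|^2=O(T_*)$. ∎
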